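# The Price of Anarchy of Flow-Based Network Creation Games under Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Flow-Based Network Creation Games, $n$ selfish agents each spend a budget $k<n$ on link capacities to maximize their minimum or average flow value to the other agents. Echzell, Friedrich, Lenzner and Melnichenko proved that every pure Nash equilibrium is within a factor $2$ of the optimum. They also showed that improving moves need not converge, so it matters whether this guarantee extends to randomized play.

We show that it does not. In the minimum-flow game, with expected utilities compared lexicographically, the Price of Anarchy of mixed Nash equilibria is exponential in $n$, for every fixed $k\ge2$ and all $n$ in an arithmetic progression. Among equilibria of nonzero social utility, this is optimal up to a logarithmic factor in the exponent. For $n\ge 2^{10}(k+1)^6$ there is even a correlated equilibrium that never yields a connected network. In the average-flow game, for $n\ge4$ and every $k$, the Price of Anarchy lies between $n/3$ and $n$ for correlated equilibria and between $n/2$ and $n$ for coarse correlated equilibria.

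## 1 Introduction

Large communication networks are built by independent operators who pursue their own goals. Network Creation Games [8] measure the cost of this lack of coordination, usually for agents who want short distances. Echzell, Friedrich, Lenzner and Melnichenko [6] studied agents who want bandwidth instead. They found that the Price of Anarchy is below $2$, which suggests that such networks need no outside coordination.

This conclusion concerns pure Nash equilibria, and the same paper shows that improving moves can cycle. The usual remedy is to extend the bound to mixed and correlated equilibria. This would cover agents who randomize, who follow a common signal, or who learn over time. For many classes of games the extension loses nothing [14].

We show that for flow-based games the loss is exponential, infinite or linear, depending on the objective and the equilibrium concept. The pure bounds rely on moving a redundant edge to a weakly connected part of the network. Under randomization, an edge that is almost always redundant may occasionally be essential, and this risk can keep it in place.

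### 1.1 Model and Notation

We use the model of [6]. There is a set $V$ of $n$ agents with a common integer budget $1\le k<n$. A strategy of agent $v$ assigns integer capacities $c(v,x)\ge0$ of total at most $k$ to the other agents. We call $x$ a *target* of $v$ if $c(v,x)>0$.

A strategy profile defines an undirected multigraph $G$, in which $v$ *owns* $c(v,x)$ parallel unit edges to $x$. Let $\lambda_G(v,x)$ be the maximum number of edge-disjoint $v$-$x$ paths, which equals the capacity of a minimum $v$-$x$ cut. Let $\lambda(G)=\min_{v\ne x}\lambda_G(v,x)$.

- In the **avg-flowNCG**, agent $v$ has utility $U_G(v)/(n-1)$, where $U_G(v)=\sum_{x\neq v}\lambda_G(v,x)$. The social utility is the average utility of the agents.
- In the **min-flowNCG**, agent $v$ lexicographically maximizes $(u_1,u_2)$, where $u_1=\lambda(G)$ and $u_2=|\{x\ne v:\lambda_G(v,x)>\lambda(G)\}|$. The social utility is $\lambda(G)$.

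If $G$ is disconnected, $u_2$ is the number of other nodes in the component of $v$. In both games the optimal social utility is $2k$ [6, Theorem 1].

For a distribution over profiles, agents compare expected utilities. In the min-flowNCG they compare $(\mathbb E u_1,\mathbb E u_2)$ lexicographically, so $u_2$ remains a tie-breaker. Since the game is finite, each equilibrium in this sense is also an equilibrium for the scalar utility $u_1+\delta u_2$, for all sufficiently small $\delta>0$ depending on that equilibrium.

A distribution is a *coarse correlated equilibrium (CCE)* [13] if no agent gains by always playing one fixed strategy instead. It is a *correlated equilibrium (CE)* [2] if no agent gains by deviating after seeing its own drawn strategy, its *recommendation*. It is a *mixed Nash equilibrium (mixed NE)* if it is a CE in which different agents' strategies are independent. Every CE is a CCE.

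The *Price of Anarchy (PoA)* of a class of equilibria is the supremum over the class of $2k$ divided by the expected social utility.

### 1.2 Related Work

The closest work is [6]. For pure equilibria it proves a PoA of $2k/(k+1)$ in the min-flowNCG and below $2$ in the avg-flowNCG. It also shows that a directed Hamiltonian cycle with capacities $k$ is an optimal equilibrium, and we use this network as a building block. We know of no earlier analysis of randomized equilibria in either game.

Budgets in distance-based network creation were studied in [7, 12]. For the original max-distance game, Schlegel [15] recently showed that already the pure PoA is not constant. Arieli, Baumann and Hann-Caruthers [1] study symmetric mixed equilibria in a connections model with edge costs.

Gaps between equilibrium concepts are known in other games. In load balancing on $m$ identical machines, the pure PoA is below $2$ and the mixed PoA is $\Theta(\log m/\log\log m)$ [5, 11]. Bradonjić et al. [4] compare the worst CE with the worst Nash equilibrium, and Blum et al. [3] introduced the PoA of no-regret play. Roughgarden [14] showed that bounds proved by smoothness extend to all CCE.

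Our first construction uses the random $k$-out graphs of Fenner and Frieze [9] as gadgets. The estimates in Section 2.2 are classical random-mapping computations, see [10].

### 1.3 Our Contribution

Our main result is that independent randomization alone raises the PoA of the min-flowNCG from below $2$ to exponential in $n$, for fixed $k\ge2$ and infinitely many $n$. The growth rate is $c_k=2^{-\Theta(k^2)}$, but the PoA exceeds $2k$ already with $6k^2+2k-1$ agents. We complement this with an upper bound of $2k\,n^{kn}$ for mixed NE of nonzero social utility.

For the avg-flowNCG we determine the PoA of CE and CCE up to factors $3$ and $2$, respectively. It is linear in $n$ for every budget. In particular, no smoothness argument in the sense of [14] can give a sublinear bound.

| Equilibria | min-flowNCG | avg-flowNCG |
|---|---|---|
| pure [6] | $2k/(k+1)$ | $<2$ |
| mixed, $k\ge2$ | $\ge 2k\,e^{c_kn}$ for $n=(2k^2-1)h+2k+2$, $h\ge3$ (Thm. 2) | $\le n$ (Thm. 9) |
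| mixed, $k=1$ | $\Omega(\sqrt n)$ (Thm. 4) | $\ge3-o(1)$ (Thm. 4) |
| CE | $\infty$ for $n\ge2^{10}(k+1)^6$ (Thm. 5) | in $[n/3,\,n]$ for $n\ge4$ (Thm. 10) |
| CCE | $\infty$ for $n\ge2^{10}(k+1)^6$ (Thm. 5) | in $[n/2,\,n]$ for $n\ge4$ (Thm. 10) |

*Table 1: Overview of the PoA bounds.*

## 2 Mixed Nash Equilibria

### 2.1 PoA of the Min-FlowNCG

We first construct an equilibrium with very small social utility. Throughout this subsection let
$$q=\binom{2k+1}{k}^{-(2k+1)}.$$

**Theorem 1.** *Let $k\ge2$, $h\ge3$, $L=(k-1)h+1$ and $n=h+(2k+2)L$. The min-flowNCG has a mixed NE with expected social utility $(1-q)^L$.*

*Proof.* Take a rooted tree with $h$ internal nodes, each with exactly $k$ children. It has $L\ge k+2$ leaves. Each internal node is an agent, called a *hub*. Each leaf is replaced by a *group* of $2k+2$ agents, its *members*. All random choices below are independent.

- A member buys unit edges to a uniformly random $k$-subset of the other members of its group.
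- A hub buys a unit edge to each child hub. For each child group, it buys a unit edge to a uniformly random member, the *port* of that group.

The random port is the key feature. For a member, an edge leaving the group reconnects to its own group only through the port. The port may be the member itself or one of its targets, so such an edge protects the group less than an edge to a new member.

**Social utility.** Fix a group $W$ and $v\in W$. For a $k$-set $A\subseteq W\setminus\{v\}$, consider the partition of $W$ into $A\cup\{v\}$ and its complement. Let $E_A$ be the event that all members other than $v$ buy edges only within their own side.

Both sides have $k+1$ nodes, so each of these $2k+1$ members has exactly one such choice. Hence $\Pr[E_A]=q$. The choice of any one of them determines the partition, so the events $E_A$ are pairwise disjoint.

Call $W$ *split* if the induced graph $G[W]$ is disconnected. Every component of $G[W]$ has at least $k+1$ nodes. Thus $W$ is split exactly if $v$ chooses a set $A$ for which $E_A$ occurs, and this has probability $q$. In that case the half without the port is cut off from the network.

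Every edge owned by a hub is a bridge. Therefore $\lambda(G)=1$ if no group is split, and $\lambda(G)=0$ otherwise. This gives $\mathbb E\lambda(G)=(1-q)^L$.

**Members play best responses.** Let $v\in W$. Permuting $W\setminus\{v\}$ preserves the distribution of the other agents' strategies. So all strategies in the support of $v$ have the same expected utility vector. We show that every other strategy has strictly smaller $\mathbb E u_1$.

Such a strategy has a set $A_0$ of $k-j$ targets in $W$, for some $1\le j\le k$, and at most $j$ targets outside $W$. Since $L-1>k$, some other group contains no target of $v$. The edge to its port remains a bridge. Hence $\lambda\le1$, and $\mathbb E u_1$ is the probability that the network is connected.

Put $\eta=q/(2(1-q))$. Connectivity requires one condition for each group.

1. *The group $W$.* Suppose that $E_A$ occurs for some $A\supseteq A_0$ and that the port lies in $A\cup\{v\}$. Then the other half of $W$ is cut off. There are $\binom{k+1+j}{j}\ge k+1+j\ge j+3$ such sets $A$, and they give disjoint events of probability $q/2$ each. All of them are avoided with probability at most
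$$1-(j+3)q/2=(1-q)\bigl(1-(j+1)\eta\bigr).$$

2. *Another group, containing $r$ targets of $v$.* It must not be split with its port and all $r$ targets in the same half. This condition holds with probability $1-q$ if $r=0$. It holds with probability $1-q/2=(1-q)(1+\eta)$ if $r=1$. For $r\ge2$ its probability is at most $1=(1-q)(1+2\eta)$. In every case the probability is at most $(1-q)(1+\eta)^r$.

Each condition depends only on the port and the members' choices of its own group, so the conditions are independent. The numbers $r$ sum to at most $j$. Thus
$$\mathbb E u_1\le(1-q)^L(1+\eta)^j\bigl(1-(j+1)\eta\bigr)\le(1-q)^Le^{-\eta}<(1-q)^L .$$

**Hubs play best responses.** Let $v$ be a hub, and let $D_1,\dots,D_k$ be the sets of agents in its child subtrees. Only edges owned by $v$ can join $D_i$ to the remaining agents. A strategy that misses some $D_i$ therefore gives $u_1=0$ with certainty and is strictly worse.

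Every other strategy buys one unit edge to a node $x_i\in D_i$ for each $i$. Then all edges at $v$ are bridges, and the network is connected exactly if no group is split. So these strategies tie in $u_1$, and we must compare $u_2$.

Let $K$ be the component of $v$. If the network is connected, then $u_2=0$. Hence in all cases
$$u_2=|K|-1-(n-1)\cdot\mathbf 1[\text{no group is split}].$$
This depends on $x_i$ only through an additive term, the size of the component of $x_i$ in $G[D_i]$.

If $D_i$ is a group, all choices of $x_i$ give the same expected size, by symmetry. Otherwise, the component of the child hub has more than $k+1$ nodes, while every other component of $G[D_i]$ is half of a group. So the child hub is an optimal choice in every realization. Thus every strategy in the support of $v$ is a best response. ∎

**Theorem 2.** *For $k\ge2$ and $n=(2k^2-1)h+2k+2$ with an integer $h\ge3$, the PoA of mixed NE in the min-flowNCG is at least $2k\,e^{c_kn}$, where $c_k=q/(2k+3)$.*

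*Proof.* This is the value of $n$ in Theorem 1. Since $h\le L$, we have $L\ge n/(2k+3)$. The PoA is at least $2k(1-q)^{-L}\ge2k\,e^{qL}$. ∎

For fixed $k$, the next result shows that no equilibrium of positive social utility improves the exponent by more than a factor $O(\log n)$.

**Theorem 3.** *In the min-flowNCG, the expected social utility of a mixed NE is either $0$ or at least $n^{-kn}$.*

*Proof.* Each budget unit is spent on one of $n-1$ agents or left unspent, so an agent has at most $M=n^k$ strategies. Let $p_v$ be the mixed strategy of $v$, and suppose $w=\mathbb E\lambda>0$.

All strategies $\sigma$ in the support of $p_v$ are best responses, so $\mathbb E[\lambda\mid s_v=\sigma]=w$. Summing over profiles $\mathbf s$ of positive probability gives
$$\sum_{\mathbf s}\Pr[\mathbf s]\,\lambda(\mathbf s)\sum_{v}\frac1{p_v(s_v)}=\sum_v\ \sum_{\sigma\in\operatorname{supp}p_v}\mathbb E[\lambda\mid s_v=\sigma]\le nMw .$$
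The weights $\Pr[\mathbf s]\lambda(\mathbf s)$ sum to $w$. Hence some such profile with $\lambda(\mathbf s)\ge1$ satisfies $\sum_v1/p_v(s_v)\le nM$. By the AM–GM inequality, $\Pr[\mathbf s]=\prod_vp_v(s_v)\ge M^{-n}$. Therefore $w\ge M^{-n}$. ∎

### 2.2 Unit Budgets

For $k=1$ the tree above cannot branch. A simpler equilibrium breaks the bound of $2$ in both games.

**Theorem 4.** *For $k=1$, the PoA of mixed NE is $\Omega(\sqrt n)$ in the min-flowNCG and at least $3-o(1)$ in the avg-flowNCG.*

*Proof.* Let every agent pick a uniformly random target. All targets are equally good by symmetry. Buying nothing is no better in the avg-flowNCG. In the min-flowNCG it is strictly worse, because an edge never lowers $\lambda$ and with positive probability closes a Hamiltonian cycle. So this is a mixed NE of both games. Each component contains exactly one cycle.

Write $(a)_j=a(a-1)\cdots(a-j+1)$. There are $(n)_j/j$ directed cycles of length $j$, and $j\,n^{n-j-1}$ forests rooted at $j$ given nodes. Therefore
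$$\Pr[G\text{ is connected}]=\sum_{j=2}^n\frac{(n)_j\,n^{n-j-1}}{(n-1)^n}\le\frac4n\sum_{j\ge2}e^{-j(j-1)/(2n)}=O(n^{-1/2}).$$
Since $\lambda(G)\le2$, the first claim follows.

For the second claim fix $v\ne x$. We have $\lambda_G(v,x)\le2$, with equality only if $v$ lies on a cycle. This has probability $\sum_{j\ge2}(n-1)_{j-1}/(n-1)^j=O(n^{-1/2})$.

Moreover, $\lambda_G(v,x)=0$ if the walks that follow owned edges from $v$ and from $x$ are disjoint. Summing over the numbers $r,s$ of nodes on these walks, and putting $t=r+s$, this has probability
$$\sum_{r,s\ge2}\frac{(r-1)(s-1)(n-2)_{r+s-2}}{(n-1)^{r+s}}=\sum_{t=4}^n\binom{t-1}{3}\frac{(n-2)_{t-2}}{(n-1)^t}.$$
Substituting $t=z\sqrt n$ and applying Fatou's lemma, the limit inferior is at least $\int_0^\infty\frac{z^3}{6}e^{-z^2/2}\,dz=\frac13$. So the expected social utility is at most $2/3+o(1)$, while the optimum is $2$. ∎

## 3 Correlated Equilibria

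### 3.1 PoA of the Min-FlowNCG

With correlation, agents can be kept from knowing which of their edges are bridges. This can stabilize a network that is always disconnected.

**Theorem 5.** *For $k\ge1$ and $n\ge2^{10}(k+1)^6$, the min-flowNCG has a CE in which every agent spends its whole budget and the network is always disconnected. Hence the PoA of CE and of CCE is infinite.*

*Proof.* Let $b=k+1$. A *clique* is a set of $b$ nodes, each owning a unit edge to every other one. We define a network $G_0$ on $n$ positions.

Take $b$ isolated cliques. Divide the remaining positions into cliques $B_1,\dots,B_\ell$ and fewer than $b$ leftover nodes. Each leftover node buys unit edges to $k$ nodes of $B_\ell$. For each $i<\ell$, one node of $B_{i+1}$ redirects one of its edges to a node of $B_i$. Call the redirected edge $e_i$.

Each $B_i$ remains connected, since the reverse of the removed edge is still present. The edge $e_i$ is a bridge that separates its owner from $Y_i=B_1\cup\dots\cup B_i$. The network has $k+2$ components, and every node has exactly $k$ targets.

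Assign the agents to the positions by a uniformly random bijection. Fix an agent $v$ and condition on its recommended set $R$ of targets. Then $v$ occupies a uniformly random position. Given that position, $R$ is assigned uniformly to its $k$ targets, and the other agents are assigned uniformly to the other $n-b$ positions.

Consider any different strategy of $v$. It omits some $w\in R$ and has at most $k$ *new* targets outside $R$. Since $k$ edges cannot connect $k+2$ components, $u_1$ stays $0$. Let $K$ and $K'$ be the component of $v$ before and after the change. Then $u_2$ changes by $|K'\setminus K|-|K\setminus K'|$.

**Gain.** With probability $b^2/n$, agent $v$ is in an isolated clique, and it gains at most $n$ nodes. Otherwise it gains only the isolated cliques that contain a new target. Hence
$$\mathbb E|K'\setminus K|\le b^2+kb\cdot\frac{b^2}{n-b}\le b^2+1 .$$

**Loss.** Let $r=\lfloor n/(4b^2)\rfloor$, so that $n/(8b^2)\le r<\ell$. For each $i\le r$, with probability $1/(nk)$ agent $v$ owns $e_i$ and $w$ is its other end. These events are disjoint.

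Given such an event, some new target lies in $Y_i$ with probability at most $k\cdot rb/(n-b)\le1/2$. If none does, then $Y_i\subseteq K\setminus K'$. Thus
$$\mathbb E|K\setminus K'|\ge\sum_{i=1}^r\frac{ib}{2nk}\ge\frac{r^2}{4n}\ge\frac{n}{256\,b^4}\ge4b^2 .$$
The expected loss exceeds the expected gain, so following the recommendation is optimal. ∎

### 3.2 PoA of the Avg-FlowNCG

We start with the constructions. A *cycle network* is a disjoint union of directed cycles of length at least $2$ covering $V$, in which every agent spends its whole budget on its successor.

Fix an agent $v$ on a cycle $v,x_1,\dots,x_{m-1}$. Put $\varphi(x_i)=m-i$. For a node $y$ on another cycle, let $\varphi(y)$ be the length of that cycle. Note that $U_G(v)=2k(m-1)=k(m-1)+k\varphi(x_1)$.

**Lemma 6.** *If $v$ changes its strategy in a cycle network to capacities $c(\cdot)$, the resulting network $G'$ satisfies*
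$$U_{G'}(v)\le k(m-1)+\sum_{y\ne v}c(y)\varphi(y).$$

*Proof.* The set $\{x_1,\dots,x_i\}$ separates $x_i$ from $v$, and its cut has capacity $k+c(x_1)+\dots+c(x_i)$. Any other cycle $C$ separates each of its nodes from $v$, and its cut has capacity $\sum_{y\in C}c(y)$. Summing these bounds over all nodes gives the claim. ∎

Both equilibria below contain the optimal Hamiltonian cycle with probability only about $2/n$. In that event, redirecting one unit of capacity loses about $n/2$ units of total flow. This offsets the gain of one unit in the remaining cases.

**Theorem 7.** *For $n\ge4$ and $1\le k<n$, the avg-flowNCG has*

1. *a CCE with expected social utility $4k/n$, and*
2. *a CE with expected social utility at most $6k/n$.*

*Proof.* (1) With probability $2/n$, play a uniformly random Hamiltonian cycle network. Otherwise nobody buys an edge. The expected social utility is $4k/n$, and $\mathbb E U_G(v)=4k(n-1)/n$ for every $v$.

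On the random cycle, $\mathbb E\varphi(y)=n/2$ for every fixed $y\ne v$. In the empty network, a deviating agent obtains total flow at most $k$. By Lemma 6, any fixed strategy yields expected total flow at most
$$\frac2n\Bigl(k(n-1)+\frac{kn}2\Bigr)+\Bigl(1-\frac2n\Bigr)k=\frac{4k(n-1)}n .$$
So the distribution is a CCE.

(2) With probability $p=2/(n+1)$, use a Hamiltonian cycle network. Otherwise use cycles of length $2$, together with one cycle of length $3$ if $n$ is odd. In both cases place the agents uniformly at random.

Condition on the recommended successor $w$ of $v$. The successor is uniform in both cases, so the Hamiltonian case still has probability $p$. By Lemma 6 and $\varphi\ge0$, it suffices to show $\mathbb E[\varphi(y)-\varphi(w)]\le0$ for every $y\notin\{v,w\}$.

In the Hamiltonian case, $\varphi(w)=n-1$ and $\varphi(y)$ is uniform on $\{1,\dots,n-2\}$. The expected difference is $-(n-1)/2$.

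In the other case, the difference is $1$ if $n$ is even. Let $n$ be odd. If $v$ is on the triangle, the difference is at most $0$. Otherwise its expectation is $1+3/(n-2)$. So the expected difference is at most
$$\frac{n-3}{n}\cdot\frac{n+1}{n-2}<1 .$$
Altogether, $\mathbb E[\varphi(y)-\varphi(w)]\le-p(n-1)/2+(1-p)=0$, and the distribution is a CE.

Finally, in the non-Hamiltonian case $\mathbb E[m-1]\le(n+3)/n$. Hence
$$\mathbb E U_G(v)\le2k\Bigl(p(n-1)+(1-p)\frac{n+3}n\Bigr)=\frac{6k(n-1)}n .$$
Dividing by $n-1$ gives the claim. ∎

For the upper bound, let $G^{v\to y}$ arise from $G$ when $v$ replaces its strategy by $k$ units on $y$. Flow that $v$ loses through this change is available to $y$ under the reverse change.

**Lemma 8.** *For every profile $G$ and distinct agents $v,y,x$,*
$$\lambda_{G^{v\to y}}(v,x)+\lambda_{G^{y\to v}}(y,x)\ge\lambda_G(v,x).$$

*Proof.* Take $\lambda_G(v,x)$ edge-disjoint simple $v$-$x$ paths in $G$. On each path, only the first edge can be owned by $v$. The paths whose first edge is not owned by $v$ survive in $G^{v\to y}$. At most $k$ paths remain.

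If a remaining path visits $y$, replace its part before $y$ by one of the new edges of $v$. Using distinct new edges, these paths and the surviving ones are edge-disjoint $v$-$x$ paths in $G^{v\to y}$.

If a remaining path avoids $y$, it contains no edge owned by $y$. Prefix it with one of the new edges of $y$. Using distinct new edges gives edge-disjoint $y$-$x$ paths in $G^{y\to v}$. Every original path is counted once. ∎

**Theorem 9.** *Every CCE of the avg-flowNCG has expected social utility at least $2k/n$.*

*Proof.* Let $T=\mathbb E\sum_vU_G(v)$. Sum the equilibrium conditions $\mathbb E U_G(v)\ge\mathbb E U_{G^{v\to y}}(v)$ over all ordered pairs $(v,y)$. Since $\lambda_{G^{v\to y}}(v,y)\ge k$, we get
$$(n-1)T\ge n(n-1)k+\mathbb E\sum_{v,y,x\text{ distinct}}\lambda_{G^{v\to y}}(v,x).$$
The last sum is unchanged when $v$ and $y$ are exchanged. By Lemma 8, its expectation is therefore at least $(n-2)T/2$. Rearranging gives $T\ge2k(n-1)$. The expected social utility is $T/(n(n-1))\ge2k/n$. ∎

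As the optimum is $2k$, Theorems 7 and 9 combine to the following bounds.

**Theorem 10.** *For $n\ge4$ and $1\le k<n$, the PoA of the avg-flowNCG lies in $[n/3,\,n]$ for CE and in $[n/2,\,n]$ for CCE.*

## 4 Game Dynamics

An infinite sequence of profiles has *no regret* if, for every agent and every fixed strategy, the average gain from using that strategy in all rounds has limit superior at most $0$. In the min-flowNCG we require this for both coordinates.

**Corollary 11.** *In the avg-flowNCG with $n\ge4$, the long-run average social utility is at least $2k/n$ for every no-regret sequence, and equals $4k/n$ for some such sequence. In the min-flowNCG with $n\ge2^{10}(k+1)^6$, some no-regret sequence consists only of disconnected networks.*

*Proof.* Every limit point of the empirical distributions of a no-regret sequence is a CCE, so Theorem 9 gives the guarantee.

The distributions in Theorems 7(1) and 5 have rational probabilities. Each is therefore the empirical distribution of a finite list of profiles, and we repeat this list forever. The resulting sequences have no regret. For the second one, note that no deviation in the proof of Theorem 5 increases either expected coordinate. ∎

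The corollary limits what follows from the no-regret property alone. A particular learning algorithm may do better.

## 5 Conclusion

The factor $2$ guarantee for flow-based network creation does not extend beyond pure equilibria. For fixed $k\ge2$ and infinitely many $n$, independent randomization can make the min-flowNCG produce a connected network only with exponentially small probability. In the avg-flowNCG, correlation can cost a factor linear in $n$ for every budget.

Three questions remain open. First, we do not know whether the PoA of mixed NE in the avg-flowNCG is bounded by a constant. Second, Theorem 3 does not exclude a mixed NE of the min-flowNCG with social utility $0$, and it leaves a logarithmic gap in the exponent. Third, the exact constants in Theorem 10 are undetermined.

## References

[1] I. Arieli, L. Baumann, and W. Hann-Caruthers. Anonymous network formation. Working paper, 2025.

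[2] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1(1):67–96, 1974.

[3] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC'08*, 2008.

[4] M. Bradonjić, G. Ercal-Ozkaya, A. Meyerson, and A. Roytman. On the price of mediation. In *EC'09*, 2009.

[5] A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 3(1), 2007.

[6] H. Echzell, T. Friedrich, P. Lenzner, and A. Melnichenko. Flow-based network creation games. In *IJCAI'20*, pages 139–145, 2020. arXiv:2006.14964.

[7] S. Ehsani, S. S. Fadaee, M. Fazli, A. Mehrabian, S. S. Sadeghabad, M. Safari, and M. Saghafian. A bounded budget network creation game. *ACM Transactions on Algorithms*, 11(4):34, 2015.

[8] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker. On a network creation game. In *PODC'03*, pages 347–351, 2003.

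[9] T. I. Fenner and A. M. Frieze. On the connectivity of random $m$-orientable graphs and digraphs. *Combinatorica*, 2(4):347–359, 1982.

[10] P. Flajolet and A. M. Odlyzko. Random mapping statistics. In *EUROCRYPT'89*, pages 329–354, 1990.

[11] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *STACS'99*, pages 404–413, 1999.

[12] N. Laoutaris, L. J. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. In *PODC'08*, pages 165–174, 2008.

[13] H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7:201–221, 1978.

[14] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5):32, 2015.

[15] C. Schlegel. The price of anarchy in the max-distance network creation game is not constant. arXiv:2609.17395, 2026.
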